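\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,natbib}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{remark}{Remark}
\def\E{{\rm E}}
\def\P{{\rm P}}
\def\oP{{\rm o}_{\rm P}}
\def\OP{{\rm O}_{\rm P}}
\def\R{\mathbb{R}}
\def\cP{{\mathcal P}}
\def\cL{{\mathcal L}}

\title{\Large\bf Exact Selective Inference with Known Propensity Scores and Linear Effects: The Lasso versus the Clipped Lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ninomiya, Umezu and Takeuchi gave asymptotically valid confidence intervals for effect modifiers selected by an inverse-probability-weighted Lasso. We ask whether conditional coverage can equal its nominal level in finite samples when the baseline regression function is not modeled. We consider two treatments, known propensity scores, a linear causal effect and a nonrandom penalty. For their Lasso the answer is negative. Suppose that the errors are normal and that the effect on every unit involves a nuisance coefficient. Then a confidence set that is exact on an open set of coefficients and baseline values covers false values as often as the true one. The answer changes if the weighted outcomes are clipped at $\pm\log n$ before selection. We construct a randomized confidence set that is exact for every baseline and every error vector independent of the assignments, with no hold-out sample and no noise in the selection. In fixed dimension, with normal errors, regularity conditions and a nonvanishing selection probability, the clipping is inactive with probability tending to one, and the set is asymptotically equivalent to the oracle version of their interval given the model and signs.
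\end{abstract}

\section{Introduction}
\label{sec1}
Much of the appeal of the selective inference of \cite{Lee16} lies in its exactness: given the selected model, its pivot is uniformly distributed at every sample size. Causal inference has an exact method of its own, the randomization test, which needs no model for the outcomes (see \citealt{Ros02}). It is natural to hope that the two can be combined.

Consider the basic model of \cite{NUT21},
\begin{align*}
Y_i=\{T_i-e(x_i)\}x_i'\beta+f(x_i)+\epsilon_i\qquad(1\le i\le n),
\end{align*}
where $T_i\in\{0,1\}$ is the assignment, $e$ is the propensity score and $f$ is an unknown baseline, normalized here to be $\E(Y_i\mid x_i)$. They select variables by applying the Lasso to inverse-probability-weighted outcomes. By conditioning on the assignments they obtain an exact truncated normal pivot, but its mean parameter involves $f$. To reach the coefficient of interest, they pass to asymptotics. Is that last step avoidable?

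We answer this question for known $e$ and a nonrandom penalty. Before selection it is avoidable: one regression on the true assignment and several placebo assignments gives an exact pivot for any linear function of $\beta$ (Theorem \ref{th1}). After their Lasso it is not. Under normal errors, if the baseline values range over an open set and every unit's effect involves a nuisance coefficient, then exact selective confidence sets carry no information (Theorem \ref{th2}). The cause is that a single outcome, if large enough, can change the selected model. Once the weighted outcomes are clipped at $\pm\log n$, there is a randomized confidence set that is exact for every baseline (Theorem \ref{th3}). Under the fixed-dimensional conditions of Section \ref{sec3_4}, it is asymptotically the interval that \cite{NUT21} would report, given the model and signs, if an oracle supplied the part of their mean parameter that involves $f$ (Theorem \ref{th4}). Thus two selection rules that agree with probability tending to one fall on opposite sides of the question.

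The selective guarantees of \cite{Zha22} and \cite{Bak24} for effect modification, and of \cite{Per26} for M-estimators, are asymptotic. Selective randomization tests (\citealt{Fre24}; \citealt{Yan26}) are valid in finite samples, but they need a null hypothesis under which the relevant outcomes can be imputed, and a hypothesis on one coefficient does not allow this. Without selection, \cite{Din16} treat unknown effect parameters by maximizing a $p$-value as in \cite{BB94}, which is conservative. We know of no earlier result that gives exact selective coverage, without loss of asymptotic precision, when both the baseline and the other coefficients are unrestricted.

Our tools have the following antecedents. Theorem \ref{th1} is a design-based relative of the exact regression procedures of \cite{Har70}, \cite{LB21} and \cite{Hal26}, which assume symmetric or exchangeable errors. Its placebos resemble multiple knockoffs (\citealt{GZ19}). The existence of similar tests is the subject of \cite{Lin68}, and Theorem \ref{th2} uses the elimination device from the proof of the Darmois--Skitovich theorem (\citealt{KLR73}). Theorem \ref{th3} uses the equation of \cite{Ste72} to construct a test. This is close in spirit to \cite{Wij58}, who obtained similar tests in exponential families from differential operators. The aim of combining finite-sample validity with large-sample efficiency appears in \cite{RW00}.

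Section \ref{sec2} fixes the setting and Section \ref{sec3} derives the four theorems. Each derivation precedes the statement that it proves. Section \ref{sec4} treats the randomized Lasso, selection on a subsample and nonlinear effects, and Section \ref{sec5} concludes.

\section{Preparation}
\label{sec2}
\subsection{Causal inference model}
All probabilities are conditional on $X=(x_1,\ldots,x_n)'\in\R^{n\times p}$, which has rank $p$. Put $e_i=e(x_i)$ and $D_t={\rm diag}(t_i-e_i)X$ for $t\in\{0,1\}^n$, and identify $f$ with the vector of its values. The model is
\begin{align*}
Y=D_T\beta+y,\qquad y=f+\epsilon.
\end{align*}
We use two assumptions.
\begin{description}
\item[\rm (R)] The $T_i$ are independent Bernoulli variables with known means $e_i\in(0,1)$, and $y$ is independent of $T$.
\item[\rm (N)] Assumption (R) holds and $\epsilon\sim{\rm N}(0,\sigma^2I_n)$ with $\sigma>0$.
\end{description}
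Assumption (N) is the model of \cite{NUT21} with two treatments and a linear effect. Under (R), $y$ may be any fixed vector. The weights are
\begin{align*}
W_i=\frac{T_i}{e_i}-\frac{1-T_i}{1-e_i}=\frac{T_i-e_i}{e_i(1-e_i)},\qquad W={\rm diag}(W_i).
\end{align*}

\subsection{Selective inference}
\label{sec2_2}
For nonrandom $\lambda>0$, the Lasso minimizes $\|WY-X\beta\|_2^2/2+\lambda\|\beta\|_1$. Its support $\hat M$ and signs $\hat s$ depend on the data through $S=n^{-1/2}X'WY$. Fix a nonempty model $M$. By the Karush--Kuhn--Tucker conditions, $(\hat M,\hat s)=(M,s)$ if and only if $S$ belongs to
\begin{align*}
\cP_s=\{n^{-1/2}(X'X_Mu+\lambda\bar s):\ {\rm sign}(u)=\bar s_M=s,\ \|\bar s\|_\infty\le1\}.
\end{align*}
This set is the image of the product of an orthant and a cube under an affine bijection. Hence it is convex with at most $2p$ facets, and its closure contains no line.

The closures for different signs are disjoint. Indeed, a common point gives $X_M'X_M(u-\tilde u)=-\lambda(s-\tilde s)$ with $(s-\tilde s)'(u-\tilde u)\ge0$, which forces $u=\tilde u$ and $s=\tilde s$. Since a line is connected,
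\begin{align}
\text{every line in $\R^p$ meets the open set }\ \R^p\setminus\textstyle\bigcup_s\overline{\cP_s}.
\label{line}
\end{align}

For $j\in M$, let $\eta$ be the column of $X_M(X_M'X_M)^{-1}$ corresponding to $j$. The target is
\begin{align*}
\theta=\beta_j^M=\eta'X\beta=c'\beta,\qquad c=X'\eta.
\end{align*}
Fix $\alpha\in(0,1)$. A possibly randomized confidence set $C$ is \emph{exact given $E$} at a parameter value if
\begin{align*}
\P(\theta\in C,\ E)=(1-\alpha)\P(E).
\end{align*}
Any pivot that is exactly uniform given $E$ yields such a set.

Our benchmark is the following. Under (N), put
\begin{align*}
\zeta=\sigma^2\eta'W^2\eta,\qquad Z^*=\eta'W\epsilon/\sqrt\zeta,\qquad\gamma^*=\sigma^2X'W^2\eta/\sqrt{n\zeta},
\end{align*}
and, with $\varphi$ and $\Phi$ the standard normal density and distribution function, put
\begin{align*}
F(z)=\int_{-\infty}^0 1_{\cP_s}(S+\gamma^*u)\varphi(z+u)\,{\rm d}u\Big/\int_{-\infty}^\infty 1_{\cP_s}(S+\gamma^*u)\varphi(z+u)\,{\rm d}u.
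\end{align*}
The pivot in Theorem 1 of \cite{NUT21} is $F(Z^*)$. Here $Z^*=(\eta'WY-\kappa)/\sqrt\zeta$ with $\kappa=\E(\eta'WY\mid T)$. If the offset $\kappa-\theta$ were known, inverting the pivot would give the \emph{oracle interval}
\begin{align*}
C^*=\{b:\ \alpha/2\le F(Z^*-(b-\theta)/\sqrt\zeta)\le1-\alpha/2\}.
\end{align*}
Their asymptotic method estimates this offset from neighboring units.

\section{Main result}
\label{sec3}
\subsection{An exact pivot before selection}
\label{sec3_1}
Let $T^1=T$, and generate $K-1\ge1$ placebo assignments $T^2,\ldots,T^K$ independently from the law of $T$. Regress $Y$ on all of $D_{T^1},\ldots,D_{T^K}$ and any nonrandom matrix of further regressors, by least squares with weights $1/\{e_i(1-e_i)\}$. Let $\hat\beta^k$ be the coefficient of $D_{T^k}$.

If these $K$ coefficients are uniquely determined, let $R(b)$ be the rank of the first entry of
\begin{align*}
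(c'\hat\beta^1-b,\ c'\hat\beta^2,\ldots,c'\hat\beta^K),
\end{align*}
with ties broken by independent uniform labels. Otherwise let $R(b)$ be a uniform draw from $\{1,\ldots,K\}$, the same for all $b$. In both cases $R(b)$ is nonincreasing in $b$.

Uniqueness is a symmetric event in $T^1,\ldots,T^K$. On this event, regressing $D_{T^1}\beta$ gives the coefficients $(\beta,0,\ldots,0)$. Thus $(\hat\beta^1-\beta,\hat\beta^2,\ldots,\hat\beta^K)$ is the result of regressing $y$. Permuting the assignments permutes these $K$ vectors, and the assignments are independent and identically distributed given $y$. We obtain the following.

\begin{theorem}
\label{th1}
Assume (R). Given $y$ and the uniqueness of the coefficients, the vectors $\hat\beta^1-\beta,\hat\beta^2,\ldots,\hat\beta^K$ are exchangeable. For every $\beta$, the rank $R(\theta)$ is uniform on $\{1,\ldots,K\}$ given $y$.
\end{theorem}

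\noindent
The placebos must enter one regression together. Fitted separately, their coefficients would depend on $\beta$.

\subsection{Nonexistence after the Lasso}
\label{sec3_2}
We first prepare a uniqueness principle. Say that a function $H$ on a Euclidean space \emph{fades along} a vector $d$ if, for every line with direction $d$, there are $\varepsilon>0$ and points $z_1,z_2,\ldots$ on the line such that the supremum of $|H|$ over the ball $B(z_k,\varepsilon)$ tends to $0$. The points need not be distinct.

Let $H$ be bounded and measurable. Suppose that it fades along each of $d_1,\ldots,d_q$ and that $\partial_{d_1}\cdots\partial_{d_q}H=0$ in the sense of distributions. Then $H_1=\partial_{d_2}\cdots\partial_{d_q}H$ is invariant under translations along $d_1$. Take any point $z$, and take $\varepsilon$ and $z_k$ for the line through $z$ with direction $d_1$. A test function $\vartheta$ supported in $B(z,\varepsilon)$ can be translated to $B(z_k,\varepsilon)$ without changing $\langle H_1,\vartheta\rangle$. Therefore
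\begin{align*}
|\langle H_1,\vartheta\rangle|\le\|\partial_{d_2}\cdots\partial_{d_q}\vartheta\|_{L^1}\sup_{B(z_k,\varepsilon)}|H|\to0.
\end{align*}
So $H_1$ vanishes near every point, and hence $H_1=0$. Repeating the argument removes all the derivatives.

\begin{lemma}
\label{lem1}
If a bounded measurable function $H$ fades along each of $d_1,\ldots,d_q$ and satisfies $\partial_{d_1}\cdots\partial_{d_q}H=0$, then $H=0$ almost everywhere.
\end{lemma}

Now assume (N), and let $E$ be $\{\hat M=M\}$ or $\{\hat M=M,\hat s=s\}$. Assume also that
\begin{align}
\text{no $x_i$ is a scalar multiple of $c$.}
\label{nuis}
\end{align}
This says that $\theta$ alone determines no unit's effect $x_i'\beta$. It holds, for example, when $M\setminus\{j\}$ contains an intercept, because $c_k=0$ for $k\in M\setminus\{j\}$. Since $c^\perp$ is not a finite union of proper subspaces, \eqref{nuis} provides a vector $\nu$ with $c'\nu=0$ and $x_i'\nu\ne0$ for all $i$.

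Suppose that $C$ is exact given $E$ for all $(\beta,f)$ in a nonempty open set $\Theta\subset\R^p\times\R^n$. Fix a value $b$ taken by $\theta$ on $\Theta$, and define
\begin{align*}
\psi_t(v)=\E[\{1(b\notin C)-\alpha\}1_E\mid T=t,\ Y=v],
\end{align*}
which does not depend on the parameters. The function
\begin{align*}
\Psi(\beta,f)=\sum_t\P(T=t)\,\E\,\psi_t(f+\epsilon+D_t\beta)
\end{align*}
is real analytic, being a sum of Gaussian convolutions of bounded functions. It vanishes on a nonempty relatively open subset of the hyperplane $\{c'\beta=b\}$, and hence on the whole hyperplane.

Take $\beta_0$ with $c'\beta_0=b$, and set
\begin{align*}
H_t(y,r)=\P(T=t)\,\psi_t(y+D_t\beta_0+rD_t\nu)\qquad(y\in\R^n,\ r\in\R).
\end{align*}
For each $r$, completeness of the normal location family gives $\sum_tH_t(y,r)=0$ for almost every $y$. Moreover, $H_t$ is constant along $d_t=(-D_t\nu,1)$. Fix an assignment $t^0$. Applying $\prod_{t\ne t^0}\partial_{d_t}$ to the sum eliminates all terms but one, so that
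\begin{align*}
\Big(\prod_{t\ne t^0}\partial_{d_t}\Big)H_{t^0}=0.
\end{align*}

It remains to check that $H_{t^0}$ fades along $d_t$ for $t\ne t^0$. Let $S(y,r)$ be the value of $S$ for the assignment $t^0$ and the outcomes $y+D_{t^0}(\beta_0+r\nu)$. It is affine in $(y,r)$, and $H_{t^0}(y,r)=0$ unless $S(y,r)\in\bigcup_s\cP_s$. Along $d_t$, the $i$-th outcome moves at the rate $(t_i^0-t_i)x_i'\nu$. When $t_i^0\ne t_i$, the sign of $t_i^0-t_i$ is that of the weight $W_i^0$ under $t^0$. Hence $S(y,r)$ moves at the rate
\begin{align}
n^{-1/2}\sum_{i:\,t_i\ne t_i^0}|W_i^0|\,x_ix_i'\nu.
\label{rate}
\end{align}
This vector is nonzero, since its inner product with $\nu$ is positive. By \eqref{line}, every line with direction $d_t$ therefore contains a point near which $H_{t^0}$ vanishes. Lemma \ref{lem1} gives $\psi_{t^0}=0$ almost everywhere. As $t^0$ was arbitrary, we have proved the following.

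\begin{theorem}
\label{th2}
Assume (N) and \eqref{nuis}; $\sigma$ may be known. Let $E$ be $\{\hat M=M\}$ or $\{\hat M=M,\hat s=s\}$. Suppose that $C$ is exact given $E$ for all $(\beta,f)$ in a nonempty open set $\Theta\subset\R^p\times\R^n$. Then, for every value $b$ taken by $\theta$ on $\Theta$ and whatever the true parameter is,
\begin{align*}
\P(b\in C\mid T,Y)=1-\alpha\quad\text{almost surely on }E.
\end{align*}
\end{theorem}

\begin{remark}
If the $x_i$ are distinct, the value vectors of any Lipschitz or H\"older ball have nonempty interior, so smoothness of $f$ does not help. A nuisance coefficient is needed for the result. When $p=1$, the hypothesis $\theta=b$ determines $y$, and a randomization test restricted to $E$ is available. The theorem does not exclude conservative confidence sets.
\end{remark}

\subsection{Existence after clipping}
\label{sec3_3}
Let $[u]$ be $u$ clipped to the interval from $-\log n$ to $\log n$, and apply the Lasso to the responses $[W_iY_i]$. In this subsection and the next,
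\begin{align*}
S=n^{-1/2}\sum_{i=1}^nx_i[W_iY_i],\qquad E=\{\hat M=M,\hat s=s\}=\{S\in\cP_s\}.
\end{align*}
We seek a bounded statistic that has mean exactly zero under the null hypothesis, vanishes outside $E$, and is close on $E$ to the oracle test minus $\alpha$.

Take an integer $K\ge2$ and put $m=K^{2p+4}$. Form $G=\lfloor n/m\rfloor$ consecutive blocks of $m$ units. Within block $g$, compute the rank $R_g(b)$ of Section \ref{sec3_1}, with the same $c$ for all blocks. As further regressors, use the indicators that $x_i$ lies in each cube of a grid of side $1/K$. Define
\begin{align*}
J_g(b)=\Phi^{-1}\Big(\frac{R_g(b)}{K+1}\Big)\Big/\Big\{\frac1K\sum_{k=1}^K\Phi^{-1}\Big(\frac k{K+1}\Big)^2\Big\}^{1/2},\qquad Z_g(b)=\frac{J_g(b)}{\sqrt G}.
\end{align*}
By Theorem \ref{th1}, $Z_g(\theta)$ has mean $0$ and variance $1/G$ given $y$. Let $S_g$ be the contribution of block $g$ to $S$, and put
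\begin{align*}
Z(b)=\sum_gZ_g(b),\quad\gamma(b)=\sum_gZ_g(b)S_g,\quad\Xi=(Z,S,\gamma),\quad\xi_g=(Z_g,S_g,Z_gS_g).
\end{align*}
Then $\Xi-\xi_g$ does not involve block $g$. We have $|Z_g|\le(K/G)^{1/2}$ and, because of the clipping, $\|S_g\|\le n^{-1/2}m\log n\max_i\|x_i\|$. Let $\delta$ be the resulting nonrandom bound on $\|\xi_g\|$, and put $\rho=n^{-1/8}$.

For functions of $(z,v,\gamma)\in\R\times\R^p\times\R^p$, consider the Stein operator
\begin{align*}
\cL h=zh-\partial_zh-\gamma'\nabla_vh.
\end{align*}
Replace the indicator of $\cP_s$ by
\begin{align*}
w(v)=\min\big[1,\ m\{{\rm dist}(v,\R^p\setminus\cP_s)-\delta-2\rho\}_+\big].
\end{align*}
This function is $m$-Lipschitz, and $\{w>0\}$ is convex. Define
\begin{align*}
A=\int_{-\infty}^0w(v+\gamma u)e^{-zu-u^2/2}{\rm d}u,\qquad B=\int_0^\infty w(v+\gamma u)e^{-zu-u^2/2}{\rm d}u.
\end{align*}
Integration by parts gives $\cL A=-w$ and $\cL B=w$ almost everywhere. Let $h_1$ be $\alpha(A-B)/2$ clipped to the interval from $-(1-\alpha)A$ to $(1-\alpha)B$. Then
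\begin{align*}
|h_1|\le\min(A,B)\le2.
\end{align*}
If $w(v)=0$, convexity forces $A=0$ or $B=0$, and so $h_1=0$. Almost everywhere, $\cL h_1$ equals $-\alpha w$ or $(1-\alpha)w$. More precisely,
\begin{align}
\cL h_1=\begin{cases}-\alpha w&\text{if }A/(A+B)\in(\alpha/2,1-\alpha/2),\\(1-\alpha)w&\text{if }A/(A+B)\notin[\alpha/2,1-\alpha/2].\end{cases}
\label{stein}
\end{align}

The derivatives of $h_1$ can be large when $|z|$ is large, so we modify it there. With $\chi(u)=\min\{1,(2-|u|)_+\}$, put
\begin{align*}
h=\chi(z/m^4)\,h_1+\{1-\chi(z/m^4)\}\,(1-\alpha)\,\chi(\|\gamma\|/m^2)\,w(v)/z,
\end{align*}
where the second term is zero for $|z|\le m^4$. The function $h$ is bounded and Lipschitz, and it vanishes where $w(v)=0$. Let $\bar h=h*k_\rho$, where $k_\rho$ is a fixed smooth probability density on the unit ball, rescaled to radius $\rho$. Our statistic is
\begin{align}
\psi_b=\sum_{g=1}^G\big\{Z_g\,\bar h(\Xi-\xi_g)+(Z_g^2-G^{-1})\,\partial_z\bar h(\Xi-\xi_g)\big\},
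\label{psi}
\end{align}
with all terms evaluated at $b$. If $G=0$, set $\psi_b=0$.

This statistic has two exact properties. First, the blocks are independent given $y$, so each summand of $\psi_\theta$ has mean zero. Second, if $S\notin\cP_s$, then $S-S_g$ is within $\delta$ of the complement of $\cP_s$. Hence $\bar h$ vanishes near each $\Xi-\xi_g$, and $\psi_b=0$.

Let $\Delta\ge1$ be the smallest constant such that $-\alpha\Delta\le\psi_b\le(1-\alpha)\Delta$ for all $b$ and all values of the data and placebos. It is finite and involves no unknown parameter. With an independent $V\sim{\rm Unif}(0,1)$, define
\begin{align}
\phi_b=\alpha+\psi_b/\Delta\in[0,1],\qquad C=\{b:\ \phi_b\le V\}.
\label{set}
\end{align}
Since $b$ enters only through the ranks, $C$ is a finite union of intervals. The two properties give
\begin{align*}
\P(\theta\notin C,\ E)=\E(\phi_\theta1_E)=\alpha\P(E)+\E(\psi_\theta)/\Delta=\alpha\P(E).
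\end{align*}

\begin{theorem}
\label{th3}
Assume (R), and select by the clipped Lasso. For every $n$, every $\beta$, every law of $y$ and every $(M,s)$ with $j\in M$, the set \eqref{set} is exact given $\{\hat M=M,\hat s=s\}$. When computed with the observed signs, it is therefore also exact given $\{\hat M=M\}$.
\end{theorem}

\subsection{Comparison with the oracle interval}
\label{sec3_4}
Exactness alone could be achieved by ignoring the data. We now show that \eqref{set} loses nothing asymptotically relative to $C^*$. We assume (N) with fixed $\sigma$, together with the following conditions.
\begin{description}
\item[\rm (A1)] The dimension $p$ is fixed. The $x_i$ are independent draws from a compactly supported law with nonsingular second moment matrix $\Sigma$.
\item[\rm (A2)] The function $e$ is bounded away from $0$ and $1$, and $f$ is continuous. The vector $\beta$ may vary with $n$ within a bounded set, and $\lambda$ may vary with $n$.
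\item[\rm (A3)] $K\to\infty$ and $K={\rm O}(\log\log n)$.
\end{description}
We argue conditionally on almost any sequence $(x_i)$, for a fixed $(M,s)$ with $\liminf\P(E)>0$.

\medskip\noindent\emph{A uniform expansion.}
On $|z|\le2m^4$, the functions $A$ and $B$ have Lipschitz constants of order $m\int(1+|u|)\exp(2m^4|u|-u^2/2)\,{\rm d}u$. Hence $h$ has a Lipschitz constant $\Lambda=\exp\{{\rm O}(m^8)\}=n^{{\rm o}(1)}$. The first and second derivatives of $\bar h$ are ${\rm O}(\Lambda)$ and ${\rm O}(\Lambda/\rho)$. Also $\delta=n^{-1/2+{\rm o}(1)}$.

Expand \eqref{psi} about $\Xi$. Up to an error ${\rm O}(G\delta^3\Lambda/\rho)=n^{-3/8+{\rm o}(1)}$, its first terms sum to
\begin{align*}
Z\bar h-\Big(\sum_gZ_g^2\Big)\partial_z\bar h-\gamma'\nabla_v\bar h,
\end{align*}
and its second terms sum to $(\sum_gZ_g^2-1)\partial_z\bar h$. The term $\sum_gZ_g^2S_g'\nabla_\gamma\bar h$ is included in the error. The total is $\cL\bar h(\Xi)$. The coefficients of $\cL$ are affine, so $\cL\bar h-(\cL h)*k_\rho={\rm O}(\rho\Lambda)$. Thus
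\begin{align}
\psi_b=\{(\cL h)*k_\rho\}(\Xi)+{\rm o}(1)
\label{expand}
\end{align}
uniformly over $b$ and over all possible data.

Where the second term of $h$ is nonzero, we have $|z|\ge m^4$ and $\|\gamma\|\le2m^2$, so $|\gamma'\nabla w/z|\le2/m$. Differentiating $\chi(z/m^4)$ contributes ${\rm O}(m^{-4})$. Consequently, almost everywhere,
\begin{align}
\cL h=\chi(z/m^4)\,\cL h_1+\{1-\chi(z/m^4)\}(1-\alpha)\chi(\|\gamma\|/m^2)w+{\rm O}(1/m).
\label{Lh}
\end{align}
Apart from the remainder, this lies between $-\alpha$ and $1-\alpha$. Therefore $\Delta\to1$.

\medskip\noindent\emph{The block scores.}
Let $\Gamma$ be the population mean of $xx'/[e(x)\{1-e(x)\}]$, and define
\begin{align*}
c_0=\lim c,\qquad a=\Sigma^{-1}c_0,\qquad\varsigma^2=\sigma^2a'\Gamma a,\qquad\gamma_0=\sigma^2\Gamma a/\varsigma.
\end{align*}
Since $\eta=X(X'X)^{-1}c$, we have $n\eta_i=a'x_i+{\rm o}(1)$ uniformly in $i$. Write $W_i^k$ for the weight under $T^k$, and put
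\begin{align*}
N_g^k=\frac1{\varsigma\sqrt m}\sum_{i\in g}a'x_iW_i^k\epsilon_i.
\end{align*}
Then $n\zeta=\varsigma^2+\oP(1)$, $\gamma^*=\gamma_0+\oP(1)$ and $Z^*=G^{-1/2}\sum_gN_g^1+\oP(1)$.

Call a block good if its sample versions of $\Sigma$ and $\Gamma$ are within $m^{-1/4}$ of them. Under the sampling of the $x_i$, a block fails to be good with probability ${\rm O}(m^{-1/2})$. By Hoeffding's inequality and the Borel--Cantelli lemma, the proportion of good blocks tends to one almost surely.

Consider any sequence of good blocks. Multiply each row of the block regression by $\{e_i(1-e_i)\}^{-1/2}$, and denote the results by $\tilde y$, $\tilde\epsilon$ and $\tilde D=(\tilde D^1,\ldots,\tilde D^K)$. Let $\Pi$ be the projection onto the rescaled cube indicators, which has rank ${\rm O}(K^p)$. The rows of $\tilde D$ are independent and centered, with bounded entries, and they are independent of $\tilde y$. Second moment calculations give
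\begin{align*}
\|\tilde D'(I-\Pi)\tilde D/m-I_K\otimes\Sigma\|&=\OP(m^{-1/4}+Km^{-1/2}+K^{p+1}/m)=\OP(m^{-1/4}),\\
\|\tilde D'(I-\Pi)\tilde y\|/\sqrt m&=\OP(\sqrt K).
\end{align*}
So the coefficients are unique with probability tending to one. Replacing the Gram matrix by $I_K\otimes\Sigma$ changes $\sqrt m$ times the estimation errors by $\OP(\sqrt Km^{-1/4})=\oP(1)$.

Uniform continuity of $f$ and the rank of $\Pi$ give $\E\|(I-\Pi)\tilde y-\tilde\epsilon\|^2={\rm o}(m)$. Also $\tilde D^{k\prime}\tilde\epsilon=\sum_{i\in g}x_iW_i^k\epsilon_i$. Hence, for each fixed $k$,
\begin{align*}
U^k\equiv\sqrt m\,\{c'\hat\beta^k-\theta1(k=1)\}/\varsigma=N_g^k+\oP(1).
\end{align*}
By the Lindeberg theorem, $(U^1,U^2,U^3)$ converges to three independent standard normal variables. The variables $1(U^k<U^1)-\Phi(U^1)$, $k\ge2$, are exchangeable, and the expected product of two of them tends to zero. So their average tends to zero in $L^2$, and the same holds with $\le$ in place of $<$. It follows that $R_g(\theta)/K=\Phi(U^1)+\oP(1)$.

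The denominator of $J_g$ tends to one, so $J_g(\theta)-N_g^1=\oP(1)$. Both variables are asymptotically standard normal with second moments tending to one, so the convergence also holds in $L^2$. The other blocks have bounded second moments. Therefore
\begin{align}
\frac1G\sum_g\E\{J_g(\theta)-N_g^1\}^2\to0.
\label{L2}
\end{align}
The differences are independent and centered, so $Z(\theta)=Z^*+\oP(1)$.

\medskip\noindent\emph{Dependence on $b$.}
Put $u=c/\|c\|^2$ and $r=t\varsigma/\sqrt n$ for fixed $t$. The law of $J_g(\theta+r)$ under $\beta$ is the law of $J_g(\theta)$ under $\beta-ru$, with $\theta$ held at its original value. The likelihood ratio of the block is $1-r\ell_g+{\rm O}(mr^2)$ in $L^2$, where
\begin{align*}
\ell_g=\sigma^{-2}\sum_{i\in g}(T_i-e_i)x_i'u\,\epsilon_i.
\end{align*}
We have $\E\ell_g^2={\rm O}(m)$ and $\E(N_g^1\ell_g)=\sum_{i\in g}a'x_ix_i'u/(\varsigma\sqrt m)$. Since $a'\Sigma u\to1$, \eqref{L2} gives $\E Z(\theta+r)\to-t$.

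The increments $Z_g(\theta+r)-Z_g(\theta)$ are independent, have a common sign and are bounded by $2\delta$. Their sum therefore has variance at most $2\delta|\E Z(\theta+r)|\to0$. By monotonicity,
\begin{align}
Z(\theta+t\varsigma/\sqrt n)=Z^*-t+\oP(1)\quad\text{uniformly for bounded }t.
\label{lin}
\end{align}

Next, the total variance of $\gamma(\theta)$ is at most $\delta^2$, and its mean is $\sum_g{\rm Cov}\{Z_g(\theta),S_g\}$. The total variances of the $S_g$ have a bounded sum. By \eqref{L2}, we may thus replace $Z_g(\theta)$ by $N_g^1/\sqrt G$ in the mean. Since $\E(W_i\epsilon_i[W_iY_i])=\sigma^2/\{e_i(1-e_i)\}+{\rm o}(1)$ uniformly in $i$, we obtain $\gamma(\theta)=\gamma_0+\oP(1)$.

The common sign of the increments also gives $\|\gamma(b)-\gamma(\theta)\|\le\delta|Z(b)-Z(\theta)|$. The Cauchy--Schwarz inequality gives $\sup_b\|\gamma(b)\|^2\le K\sum_g\|S_g\|^2=\OP(Km)$. Hence
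\begin{align}
\sup_{b:\,|Z(b)|\le3m^4}\|\gamma(b)-\gamma_0\|=\oP(1),\qquad\sup_b\|\gamma(b)\|=\oP(m^2).
\label{gam}
\end{align}

\medskip\noindent\emph{The two sets.}
By the normal tail bound, no response is clipped with probability tending to one. Given $T$, the unclipped $S$ is normal with covariance at least $\sigma^2X'X/n$. So it lies within $\varepsilon$ of a facet of $\cP_s$ with probability ${\rm O}(\varepsilon)$. Since $\P(E)$ is bounded below, all the preceding statements hold given $E$, and $1/{\rm dist}(S,\R^p\setminus\cP_s)=\OP(1)$ given $E$.

It now suffices to consider a sequence of outcomes in $E$ along which the $\oP$ and $\OP$ statements hold as ordinary limits and bounds, and $V$ stays away from $0$ and $1$. We need only prove convergence along a further subsequence. Choose one on which $Z^*\to z^*$ and the endpoints of $\{u:S+\gamma_0u\in\cP_s\}$ converge to limits $-\infty\le u_-<0<u_+\le\infty$.

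The convex set $\cP_s$ contains a ball of fixed radius about $S$. Hence, for fixed $u\ne u_\pm$, the point $S+\gamma_0u$ eventually stays away from its boundary. Whenever $v-S\to0$ and $\gamma\to\gamma_0$, both $w(v+\gamma u)$ and $1_{\cP_s}(v+\gamma u)$ therefore tend to $1(u_-<u<u_+)$. By dominated convergence, for each $z$, both $A/(A+B)$ at $(z,v,\gamma)$ and $F(z)$ tend to
\begin{align*}
F_0(z)=\frac{\Phi(z)-\Phi(z+u_-)}{\Phi(z+u_+)-\Phi(z+u_-)}.
\end{align*}
All three functions are increasing in $z$, and $F_0$ increases strictly and continuously from $0$ to $1$. Let $F_0(z_-)=\alpha/2$ and $F_0(z_+)=1-\alpha/2$.

By \eqref{gam}, this convergence applies at all points within $\rho$ of $\Xi$ where the first term of \eqref{Lh} is present, uniformly in $b$. At all points within $\rho$ of $\Xi$, we eventually have $w=\chi(\|\gamma\|/m^2)=1$. Thus \eqref{stein}, \eqref{expand} and \eqref{Lh} show that, for each $\varepsilon>0$ and uniformly in $b$,
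\begin{align*}
\phi_b\to0\ \text{ if }Z(b)\in[z_-+\varepsilon,z_+-\varepsilon],\qquad\phi_b\to1\ \text{ if }Z(b)\notin[z_--\varepsilon,z_++\varepsilon].
\end{align*}
Use \eqref{lin} and the monotonicity of $Z(b)$. On the scale $t=\sqrt n(b-\theta)/\varsigma$, both $C$ and $C^*$ converge to $[z^*-z_+,z^*-z_-]$. This proves the following.

\begin{theorem}
\label{th4}
Assume (N) and (A1)--(A3). For almost every sequence $(x_i)$, the clipped and unclipped Lasso coincide with probability tending to one. Moreover, let $j\in M$ and $E=\{\hat M=M,\hat s=s\}$ with $\liminf\P(E)>0$. Then, given $E$, the Hausdorff distance between the exact set \eqref{set} and the oracle interval $C^*$ is $\oP(n^{-1/2})$.
\end{theorem}

\noindent
The set \eqref{set} uses neither $f$ nor $\sigma$. The conditions of Theorem \ref{th4} affect only its size and location, since its coverage is exact under (R).

\section{Extension}
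\label{sec4}
\subsection{Case of the randomized Lasso}
\cite{NUT21} suggest combining their method with the randomization of \cite{TT18}. This does not restore exactness given the model and signs. Suppose that the unclipped $S$ is replaced by $S+\omega$, where $\omega$ is independent noise with any fixed law. For $E=\{S+\omega\in\cP_s\}$, the function $H_{t^0}$ of Section \ref{sec3_2} satisfies
\begin{align*}
|H_{t^0}(y,r)|\le\P\{S(y,r)+\omega\in\cP_s\}.
\end{align*}
By the description of $\cP_s$ in Section \ref{sec2_2}, the distance to $\cP_s$ tends to infinity toward at least one end of every line. Together with \eqref{rate}, this shows that $H_{t^0}$ still fades along each $d_t$, $t\ne t^0$. Under the assumptions of Theorem \ref{th2}, we conclude that $\P(b\in C\mid E,T,Y)=1-\alpha$, even if $C$ uses $\omega$.

\subsection{Case of selection on a subsample}
Suppose that the unclipped Lasso uses only a fixed set $I$ of units, whose design has rank $p$. Keep the other assumptions of Theorem \ref{th2}. For $t^0\in\{0,1\}^I$, put $H=\sum_{t:\,t_I=t^0}H_t$. As before,
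\begin{align*}
\Big(\prod_{t:\,t_I\ne t^0}\partial_{d_t}\Big)H=0.
\end{align*}
The function $H$ fades along each of these directions, by \eqref{rate} with the sum restricted to $I$. Lemma \ref{lem1} gives $H=0$ almost everywhere. Translation is continuous in $L^1_{\rm loc}$, so $H(\cdot,0)=0$ almost everywhere. Since $\beta_0$ was arbitrary and $Y_I$ is determined by $(T_I,y)$,
\begin{align*}
\P(b\in C\mid E,T_I,Y_I)=1-\alpha\quad\text{whenever }\theta=b.
\end{align*}

Thus every exact selective test is exact given the entire selection sample. Its power cannot exceed that of a Neyman--Pearson test based on the remaining units alone. Conversely, Theorem \ref{th1} applied to those units gives an exact selective pivot. This contrasts with exponential families, where data carving gives exact tests that improve on sample splitting (\citealt{Fit14}).

\subsection{Case of nonlinear effects}
Theorem \ref{th4} cannot be extended to unrestricted effects. Let $Y_i=\mu_i^{(T_i)}+\epsilon_i$, with assignments and errors as in (N), and let $\theta=\sum_i\eta_i(\mu_i^{(1)}-\mu_i^{(0)})$. Let $E$ be any selection event. Suppose that $C$ is exact given $E$ on an open set of means in $\R^{2n}$ on which $\theta$ takes the value $b$. By analyticity,
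\begin{align*}
\Psi=\E[\{1(b\notin C)-\alpha\}1_E]
\end{align*}
vanishes whenever $\theta=b$.

Take any parameter value and an index $i$ with $\eta_i\ne0$, and put $r=(\theta-b)/\eta_i$. With the other means fixed, $\Psi$ is the sum of a function of $\mu_i^{(0)}$ and a function of $\mu_i^{(1)}$. It vanishes at $(\mu_i^{(0)}+r,\mu_i^{(1)})$ and at $(\mu_i^{(0)},\mu_i^{(1)}-r)$. Hence
\begin{align*}
\Psi(\mu_i^{(0)},\mu_i^{(1)})=-\Psi(\mu_i^{(0)}+r,\mu_i^{(1)}-r)\le\alpha.
\end{align*}
It follows that $\P(b\notin C,\ E)\le2\alpha$, however far $b$ is from $\theta$. This is a phenomenon of the type found by \cite{BS56}, and it occurs with or without clipping.

\section{Conclusion}
\label{sec5}
We considered two treatments with known propensity scores and a linear effect. With an unrestricted baseline and a nuisance coefficient, the exact pivot of \cite{NUT21} cannot be replaced by an informative exact pivot for the coefficient itself. The obstruction comes from the unbounded influence of individual outcomes on the selection. After clipping, placebo ranks and a leave-one-block-out Stein identity give exact coverage and, under the conditions of Theorem \ref{th4}, recover the oracle interval in the limit.

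Theorem \ref{th1} can be used as it stands. Theorems \ref{th3} and \ref{th4} should be read as an existence result. The tuning constants were chosen to shorten the proof, they make the set informative only for extremely large $n$, and we have not studied it numerically. The argument for exactness works for any smooth bounded $\bar h$ with bounded derivatives and the same support restriction, so $\bar h$ could be optimized for a given sample size. We have not treated estimated propensity scores, or the size of the set when $p$ grows or the selection probability vanishes.

\begin{thebibliography}{99}
\bibitem[Bahadur and Savage(1956)]{BS56} Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. \emph{Ann. Math. Statist.} 27, 1115--1122.
\bibitem[Bakshi et al.(2024)]{Bak24} Bakshi, S., Dempsey, W. and Panigrahi, S. (2024). Selective inference for time-varying moderated effects. arXiv:2411.15908.
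\bibitem[Berger and Boos(1994)]{BB94} Berger, R. L. and Boos, D. D. (1994). P values maximized over a confidence set for the nuisance parameter. \emph{J. Amer. Statist. Assoc.} 89, 1012--1016.
\bibitem[Ding et al.(2016)]{Din16} Ding, P., Feller, A. and Miratrix, L. (2016). Randomization inference for treatment effect variation. \emph{J. R. Stat. Soc. B} 78, 655--671.
\bibitem[Fithian et al.(2014)]{Fit14} Fithian, W., Sun, D. and Taylor, J. (2014). Optimal inference after model selection. arXiv:1410.2597.
\bibitem[Freidling et al.(2024)]{Fre24} Freidling, T., Zhao, Q. and Gao, Z. (2024). Selective randomization inference for adaptive experiments. arXiv:2405.07026.
\bibitem[Gimenez and Zou(2019)]{GZ19} Gimenez, J. R. and Zou, J. (2019). Improving the stability of the knockoff procedure: multiple simultaneous knockoffs and entropy maximization. \emph{Proc. AISTATS}.
\bibitem[Halkiewicz(2026)]{Hal26} Halkiewicz, S. M. S. (2026). Exact inference in fixed-effect regressions with concentrated identifying variation. arXiv:2608.04839.
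\bibitem[Hartigan(1970)]{Har70} Hartigan, J. A. (1970). Exact confidence intervals in regression problems with independent symmetric errors. \emph{Ann. Math. Statist.} 41, 1992--1998.
\bibitem[Kagan et al.(1973)]{KLR73} Kagan, A. M., Linnik, Yu. V. and Rao, C. R. (1973). \emph{Characterization Problems in Mathematical Statistics}. Wiley.
\bibitem[Lee et al.(2016)]{Lee16} Lee, J. D., Sun, D. L., Sun, Y. and Taylor, J. E. (2016). Exact post-selection inference, with application to the lasso. \emph{Ann. Statist.} 44, 907--927.
\bibitem[Lei and Bickel(2021)]{LB21} Lei, L. and Bickel, P. J. (2021). An assumption-free exact test for fixed-design linear models with exchangeable errors. \emph{Biometrika} 108, 397--412.
\bibitem[Linnik(1968)]{Lin68} Linnik, Yu. V. (1968). \emph{Statistical Problems with Nuisance Parameters}. American Mathematical Society.
\bibitem[Ninomiya et al.(2021)]{NUT21} Ninomiya, Y., Umezu, Y. and Takeuchi, I. (2021). Selective inference in propensity score analysis. arXiv:2105.00416.
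\bibitem[Perry et al.(2026)]{Per26} Perry, R., Panigrahi, S. and Witten, D. (2026). Post-selection inference for penalized M-estimators via score thinning. arXiv:2601.13514.
\bibitem[Romano and Wolf(2000)]{RW00} Romano, J. P. and Wolf, M. (2000). Finite sample nonparametric inference and large sample efficiency. \emph{Ann. Statist.} 28, 756--778.
\bibitem[Rosenbaum(2002)]{Ros02} Rosenbaum, P. R. (2002). Covariance adjustment in randomized experiments and observational studies. \emph{Statist. Sci.} 17, 286--327.
\bibitem[Stein(1972)]{Ste72} Stein, C. (1972). A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. \emph{Proc. Sixth Berkeley Symp.} 2, 583--602.
\bibitem[Tian and Taylor(2018)]{TT18} Tian, X. and Taylor, J. (2018). Selective inference with a randomized response. \emph{Ann. Statist.} 46, 679--710.
\bibitem[Wijsman(1958)]{Wij58} Wijsman, R. A. (1958). Incomplete sufficient statistics and similar tests. \emph{Ann. Math. Statist.} 29, 1028--1045.
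\bibitem[Yanagi(2026)]{Yan26} Yanagi, T. (2026). Selective randomization inference for interference. arXiv:2611.02443.
\bibitem[Zhao et al.(2022)]{Zha22} Zhao, Q., Small, D. S. and Ertefaie, A. (2022). Selective inference for effect modification via the lasso. \emph{J. R. Stat. Soc. B} 84, 382--413.
\end{thebibliography}

\end{document}
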